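\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\RP}{\mathsf{RP}}

\title{Derandomizing Multi-Distribution Learning: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-distribution learning, one predictor must have small error on each of several distributions. Larsen, Montasser and Zhivotovskiy proved that finding a deterministic such predictor is computationally hard, although a randomized one can be found efficiently with an ERM oracle. Their proof rests on the inapproximability of discrepancy, and through it on the PCP theorem. We give a proof of a few lines that needs only the NP-completeness of 3-SAT: literals are labeled examples, and each clause is the uniform distribution on its literals. The proof also gives more, since it applies to every constant excess error below $1/3$. We then give a short proof of their complementary result, that derandomization is efficient when the distributions agree on the conditional law of the label.
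\end{abstract}

\section{Introduction}
Let $\cP=\{\cD_1,\dots,\cD_k\}$ be distributions over $\cX\times\{-1,1\}$, and let $\cH\subseteq\{-1,1\}^{\cX}$ be a class of VC-dimension $d$. For a classifier $f:\cX\to\{-1,1\}$, write
\[
\er_{\cD_i}(f)=\Pr_{(x,y)\sim\cD_i}[f(x)\neq y],\qquad
\er_\cP(f)=\max_i\er_{\cD_i}(f),\qquad
\OPT=\min_{h\in\cH}\er_\cP(h).
\]
A multi-distribution learner \citep{HJZ} draws samples from the $\cD_i$ and looks for a classifier $f$, not necessarily in $\cH$, with
\begin{equation}\label{eq:det}
\er_\cP(f)\le\OPT+\eps.
\end{equation}
The algorithms of Peng \citep{Peng} and Zhang et al.\ \citep{Zhang} use a near-optimal number of samples, and the latter is efficient given Empirical Risk Minimization (ERM) over $\cH$. Their output, however, is a distribution $F$ over $\cH$, with the weaker guarantee
\begin{equation}\label{eq:rand}
\max_i\E_{h\sim F}[\er_{\cD_i}(h)]\le\OPT+\eps.
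\end{equation}

The main theorem of Larsen, Montasser and Zhivotovskiy \citep{LMZ} says that \eqref{eq:det} cannot be achieved efficiently. They reduce from a gap problem of Charikar, Newman and Nikolov \citep{CNN}: decide whether an $n\times n$ binary matrix has discrepancy $0$ or $\Omega(\sqrt n)$. That problem is shown to be hard by amplifying a gap for set splitting, which in turn comes from the PCP theorem. We know of no other published proof of the main theorem of \citep{LMZ}.

\subsection*{Our contributions}
Our main contribution is a proof of that theorem directly from 3-SAT, with no gadgets and no appeal to hardness of approximation.

\begin{theorem}\label{thm:hard}
Assume $\NP\not\subseteq\BPP$. Let $n=\min\{d,k,1/\eps\}$ tend to infinity, and let $\cH$ be any class of VC-dimension $d$ for which $n$ shattered points can be found in polynomial time. Suppose that a learner for $\cH$, run on any $k$ distributions, returns with probability at least $2/3$ a deterministic classifier $f$ satisfying \eqref{eq:det}. Then its training time and the evaluation time of $f$ are not both $n^{O(1)}$.

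The same holds with $n=\min\{d,k\}$ for every $\eps<1/3$, constant or not.
\end{theorem}

The first paragraph is \citep[Theorem 1]{LMZ}.\footnote{The hypothesis is written there as $\BPP\ne\NP$. What is used is $\NP\not\subseteq\BPP$, as that proof ends with a $\BPP$ algorithm for an NP-hard problem.} The second is a strengthening, as the reduction in \citep{LMZ} has a gap of only $\Theta(1/\sqrt n)$ on $n$ points. As in \citep{LMZ}, the learner may be improper, it may be told the distributions, and ERM may be easy. For instance, $\cH$ may consist of all labelings of $d$ points, so that ERM is a majority vote at each point.

The same paper shows that the hardness disappears for \emph{label-consistent} distributions, meaning that the conditional law of $y$ given $x$ is the same under every $\cD_i$. We give a short proof of this as well. It is independent of the proof of Theorem~\ref{thm:hard}. Below, $\tilde O$ hides factors polylogarithmic in $dk/(\eps\delta)$ and the overhead of fast multiplication (see Section~\ref{sec:time}).

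\begin{theorem}\label{thm:algo}
Let $\cX$ be finite, let $\cD_1,\dots,\cD_k$ be label-consistent, and let $\eps,\delta\in(0,1)$. Let $\cA$ be a learner that achieves \eqref{eq:rand} with probability $1-\delta$ using $m(k,d,\OPT,\eps,\delta)$ samples and $t(k,d,\OPT,\eps,\delta)$ time. Then Algorithm~\ref{alg} returns a deterministic classifier $f$ that satisfies \eqref{eq:det} with probability at least $1-\delta$. It uses
\[
m(k,d,\OPT,\eps/2,\delta/2)+O\bigl(k\ln^2(k/(\eps\delta))/\eps^2\bigr)
\]
samples and $t(k,d,\OPT,\eps/2,\delta/2)+\tilde O(k/\eps^2+\ln(|\cX|/\delta))$ training time. If each hypothesis in $\cH$ can be evaluated in time $s$, then $f$ can be evaluated in time $O(s|F|)+\tilde O(\ln(k/\delta)\ln(|\cX|/\eps))$, where $|F|$ is the support size of the output of $\cA$.
\end{theorem}

These are the bounds of \citep[Theorem 2]{LMZ}, here obtained for a variant of their algorithm. The variant meets all the bounds at once, whereas the fast implementation in \citep[Section 3.1]{LMZ} raises $\ln^2$ to $\ln^3$ in the sample complexity.

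\medskip\noindent\textbf{Discussion of earlier work.}
Reading a clause as a linear inequality goes back to Karp's reduction from satisfiability to $0$-$1$ integer programming \citep{Karp}, and reductions from satisfiability are standard in min-max optimization over scenarios, see e.g.\ \citep{KZ}. In learning, Ardeshir et al.\ \citep{ADHL} use a point for each variable and a group for each clause to show that proper multi-group learning is hard for a class built from the formula. Placing the instance on a shattered set, and reading a solution off the learned classifier, is from \citep{LMZ}. What we add is the observation that the maximum in $\er_\cP$ already creates a constant gap out of a single violated clause, so nothing needs to be amplified.

For Theorem~\ref{thm:algo} we keep the plan of \citep{LMZ}: round $F$ pointwise with limited independence, and overrule the rounding where the data clearly favor one label. Related roundings appear in work on multicalibration \citep{NR} and multi-group learning \citep{Oko}. Our simplification is to compare square roots of label counts. The two tail bounds we use are classical in substance, and we include their proofs.

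\section{Hardness from 3-SAT}\label{sec:hard}
The only result we use is the following theorem of Cook \citep{Cook} and Karp \citep{Karp}: it is NP-complete to decide whether a CNF formula with three literals per clause, repetitions allowed, is satisfiable. Routine conventions about the model of computation are collected in Appendix~\ref{sec:model}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $n\ge4$, so that $\eps<1/3$ and $k\ge n$ in both parts of the theorem. Let $\varphi$ be a 3-CNF formula on variables $v_1,\dots,v_n$ with at most $n$ clauses. Every formula has this form after adding unused variables. Repeat the last clause so that there are $k$ clauses.

Find points $x_1,\dots,x_n$ shattered by $\cH$. Identify the literal $v_j$ with the example $(x_j,1)$ and the literal $\neg v_j$ with the example $(x_j,-1)$. Let $\cD_i$ return one of the three literals of the $i$-th clause, uniformly at random.

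View a classifier $f$ as the assignment that makes $v_j$ true when $f(x_j)=1$. Then $f$ misclassifies exactly the false literals, so
\[
\er_{\cD_i}(f)=\tfrac13\cdot(\text{number of false literals in the $i$-th clause}).
\]
Hence $\er_\cP(f)\le2/3$ if $f$ satisfies $\varphi$, and $\er_\cP(f)=1$ if it does not.

Run the learner on $\cP$, evaluate its output $f$ on $x_1,\dots,x_n$, and accept if this assignment satisfies $\varphi$. An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, then by shattering some $h\in\cH$ satisfies it, so $\OPT\le2/3$. With probability at least $2/3$ we then have $\er_\cP(f)\le2/3+\eps<1$, and we accept. Polynomial training and evaluation times would therefore put 3-SAT in $\RP\subseteq\BPP$.
\end{proof}

The proof is complete. We close the section with three variations on it.

\paragraph{Small $\OPT$.}
As in \citep{LMZ}, a dummy point lowers $\OPT$. Fix a rational $\alpha\in(0,1]$, and reserve one shattered point $x_0$ that represents no variable. Let $\cD_i$ return $(x_0,1)$ with probability $1-\alpha$, and a random literal of its clause otherwise. A satisfiable formula gives $\OPT\le\tau:=2\alpha/3$, while a classifier that violates a clause has error at least $\alpha=3\tau/2$. So the problem remains hard under the promise $\OPT\le\tau$, for every $\eps<\tau/2$.

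\paragraph{A randomized predictor does not help.}
Add the clauses $u_1\vee u_2\vee u_3$ and $\neg u_1\vee\neg u_2\vee\neg u_3$ on new variables. This preserves satisfiability and forces $\OPT\ge2/3$. The even mixture of the two constant labelings of the shattered set has error $1/2$ on every $\cD_i$, so it satisfies \eqref{eq:rand} for every formula. Thus \eqref{eq:det} is hard even when a solution to \eqref{eq:rand} is known in advance.

\paragraph{Larger $\eps$.}
If one allows a PCP-based result, then $1/3$ can be raised to $1/2$. Austrin, Guruswami and H{\aa}stad \citep{AGH} proved that, for every fixed $r\ge1$, it is NP-hard to find a satisfying assignment of a CNF formula of width $2r+1$, even when some assignment makes at least $r$ literals true in every clause. On such formulas our construction has $\OPT\le1-r/(2r+1)$, which gives hardness for every constant $\eps<1/2$. The constant $1/2$ is best possible when ERM is efficient. Indeed, if $F$ satisfies \eqref{eq:rand} with accuracy $\eta$, then by Markov's inequality its majority vote has error at most $\min\{1,2\OPT+2\eta\}\le\OPT+1/2+\eta$.

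\section{Deterministic learner for label-consistent distributions}\label{sec:algo}
We first round $F$ to a random classifier $g$. At each point $x$, we then let the two labels compete by the square roots of their sample counts, and give the label $g(x)$ a head start. The reason for taking square roots is that their fluctuations are bounded independently of the mean. One head start therefore suits every point, however often it is seen. The procedure is Algorithm~\ref{alg}, with the convention $\sign(0)=1$. Section~\ref{sec:time} explains how to draw $g$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Sample access to $\cD_1,\dots,\cD_k$, parameters $\eps,\delta$, and a learner $\cA$.}
Set $L=15+\lceil\log_2(k/(\eps^2\delta))\rceil$ and $\ell=\lceil1024L^2/\eps^2\rceil$.\;
Obtain $F$ from $\cA$, run with parameters $\eps/2$ and $\delta/2$. Write $p(x)=\Pr_{h\sim F}[h(x)=1]$.\;
Draw $g:\cX\to\{-1,1\}$ with $2L$-wise independent values and $|\Pr[g(x)=1]-p(x)|\le\eps/4$ for all $x$.\;
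Draw $\ell$ samples from each $\cD_i$. Let $N(x,y)$ count the occurrences of $(x,y)$ among all $k\ell$ samples.\;
\Return{$f(x)=\sign\bigl(\sqrt{N(x,1)}-\sqrt{N(x,-1)}+2\sqrt L\,g(x)\bigr)$.}
\caption{\textsc{HeadStartLearner}$(\cP,\eps,\delta,\cA)$}\label{alg}
\end{algorithm}

\paragraph{Analysis.}
We need one tail bound for the counts and one for $g$. The first is a form of Okamoto's inequality \citep{Okamoto}, with a factor $\mu$ that lets us sum it over the whole domain.

\begin{lemma}\label{lem:root}
Let $N$ be a finite sum of independent indicators, let $\mu=\E N$, and let $L\ge5$ be an integer. Then $\Pr[|\sqrt N-\sqrt\mu|\ge\sqrt L]\le2\mu e^{-L}$.
\end{lemma}

The second is the usual moment bound under limited independence, as in \citep{BR,SSS}.

\begin{lemma}\label{lem:moment}
Let $Z=\sum_xw_x\xi_x$ be a finite weighted sum of $2L$-wise independent indicators, with $\sum_xw_x^2\le V$. Then $\Pr[|Z-\E Z|\ge a]\le(LV/a^2)^L$ for all $a>0$.
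\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The algorithm draws $k\ell$ samples beyond those of $\cA$, as claimed. The running times are checked in Section~\ref{sec:time}. For the error, condition on an $F$ that satisfies \eqref{eq:rand} with accuracy $\eps/2$.

Let $f^\star(x)$ be a most likely label of $x$, and let $\beta_x=|\E[y\mid x]|$. By label consistency, neither depends on $i$. We ignore points that have no mass under any $\cD_i$. Writing $\cD_i(x)$ for the marginal probability of $x$, every classifier $h$ satisfies
\begin{equation}\label{eq:excess}
\er_{\cD_i}(h)=\er_{\cD_i}(f^\star)+\sum_x\cD_i(x)\beta_x\mathbf 1\{h(x)\ne f^\star(x)\}.
\end{equation}
Put $\mu(x,y)=\E N(x,y)$ and define the non-random quantities
\[
\Delta_x=\sqrt{\mu(x,f^\star(x))}-\sqrt{\mu(x,-f^\star(x))}\ \ge0,\qquad U=\{x:\Delta_x<4\sqrt L\}.
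\]

The $\mu(x,y)$ sum to $k\ell$. So by Lemma~\ref{lem:root}, except with probability $2k\ell e^{-L}$, we have $|\sqrt{N(x,y)}-\sqrt{\mu(x,y)}|<\sqrt L$ for all $(x,y)$. In that case, the expression whose sign defines $f(x)$, multiplied by $f^\star(x)$, exceeds
\[
\Delta_x-2\sqrt L+2\sqrt L\,g(x)f^\star(x).
\]
This is nonnegative unless $g(x)\ne f^\star(x)$ and $x\in U$. Hence \eqref{eq:excess} gives, for every $i$,
\begin{equation}\label{eq:Z}
\er_{\cD_i}(f)\le\er_{\cD_i}(f^\star)+Z_i,\qquad\text{where }Z_i=\sum_{x\in U}\cD_i(x)\beta_x\mathbf 1\{g(x)\ne f^\star(x)\}.
\end{equation}
By \eqref{eq:excess} again and the choice of $g$,
\begin{equation}\label{eq:mean}
\er_{\cD_i}(f^\star)+\E Z_i\le\E_g[\er_{\cD_i}(g)]\le\E_{h\sim F}[\er_{\cD_i}(h)]+\eps/4\le\OPT+3\eps/4.
\end{equation}

It remains to show that $Z_i$ concentrates. Let $\mu_x=\mu(x,1)+\mu(x,-1)\ge\ell\,\cD_i(x)$. Then
\[
\Delta_x=\frac{\beta_x\mu_x}{\sqrt{\mu(x,1)}+\sqrt{\mu(x,-1)}}\ge\beta_x\sqrt{\mu_x/2}\ge\beta_x\sqrt{\ell\,\cD_i(x)/2}.
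\]
Thus $\cD_i(x)\beta_x^2\le32L/\ell$ on $U$, and so $\sum_{x\in U}(\cD_i(x)\beta_x)^2\le32L/\ell\le\eps^2/(32L)$. Lemma~\ref{lem:moment} now gives $\Pr[Z_i\ge\E Z_i+\eps/4]\le2^{-L}$. Together with \eqref{eq:Z} and \eqref{eq:mean}, this proves \eqref{eq:det} except with probability
\[
2k\ell e^{-L}+k2^{-L}\le2^{14-L}k/\eps^2\le\delta/2,
\]
where we used $\ell\le1025L^2/\eps^2$ and $L^2e^{-L}\le6\cdot2^{-L}$. The call to $\cA$ accounts for the other $\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
If $\mu<1$, the event forces $N\ge L$. A union bound over sets of $L$ indicators gives $\Pr[N\ge L]\le\mu^L/L!\le2\mu e^{-L}$, since $L!\ge e^L/2$ for $L\ge5$.

Let $\mu\ge1$. We have $\E e^{\lambda N}\le\exp(\mu(e^\lambda-1))$ for all real $\lambda$. Take $\lambda=\ln(\nu/\mu)$ for $\nu>0$. Markov's inequality bounds $\Pr[N\ge\nu]$ when $\nu\ge\mu$, and $\Pr[N\le\nu]$ when $\nu\le\mu$, by
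\[
\exp\bigl(\nu-\mu-\nu\ln(\nu/\mu)\bigr)\le\exp\bigl(-(\sqrt\nu-\sqrt\mu)^2\bigr),
\]
because $\ln(\nu/\mu)\ge2(1-\sqrt{\mu/\nu})$. The case $\nu=0$ follows by taking a limit. Each of the two tails thus has probability at most $e^{-L}\le\mu e^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Each term in the expansion of $(Z-\E Z)^{2L}$ involves at most $2L$ indicators. We may therefore compute its expectation as if they were fully independent. In that case Hoeffding's inequality gives $\Pr[(Z-\E Z)^2\ge u]\le2e^{-2u/V}$, so
\[
\E(Z-\E Z)^{2L}\le\int_0^\infty Lu^{L-1}\cdot2e^{-2u/V}\,du=2\,L!\,(V/2)^L\le(LV)^L.
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Storage and time}\label{sec:time}
We use the cost conventions of \citep{LMZ}. Points of $\cX$ are given by their indices, samples are handled at unit cost, and multiplying $b$-bit elements costs $\tilde O(b)$, with factors polylogarithmic in $b$ suppressed.

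Let $b$ be the least number of the form $2\cdot3^j$ with $2^b\ge\max\{|\cX|,4/\eps\}$, so that $b=O(\ln(|\cX|/\eps))$. The polynomial $z^b+z^{b/2}+1$ is irreducible over $\mathbb F_2$ \citep[Theorem 1.1.28]{vanLint}. This gives an explicit field $\mathbb F_{2^b}$, of which we regard $\cX$ as a subset. Draw a uniformly random polynomial $q$ of degree less than $2L$ over this field. By interpolation, its values are uniform and $2L$-wise independent. Read $q(x)$ as an integer in $\{0,\dots,2^b-1\}$, and set $g(x)=1$ exactly when $q(x)<2^bp(x)$. Then $|\Pr[g(x)=1]-p(x)|\le2^{-b}\le\eps/4$, as Algorithm~\ref{alg} requires.

The classifier is stored as $F$, the $2Lb$ random bits of $q$, and a sorted table of the nonzero counts. Beyond the call to $\cA$, training takes time $\tilde O(k\ell+Lb)$. To evaluate $f(x)$, we compute $p(x)$ in time $O(s|F|)$, compute $q(x)$ by Horner's rule in time $\tilde O(Lb)$, and look up two counts by binary search. The sign is found exactly by squaring twice. All of this is within the bounds of Theorem~\ref{thm:algo}.

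\appendix
\section{Model of Computation}\label{sec:model}
As in \citep[Appendix A]{LMZ}, Theorem~\ref{thm:hard} concerns a family of problems indexed by the integer $n$, where $1/\eps$ is rounded down in the definition of $n$. The learner is a single randomized machine that receives $n$ and may ask for a sample from any $\cD_i$. It outputs a description of $f$. The theorem says that no polynomial in $n$ bounds both the training time and the evaluation time.

Suppose that a polynomial $T=T(n)$ did bound both. The reduction then runs on an ordinary randomized Turing machine, as follows. It rejects if training or an evaluation exceeds $T$ steps, so the time bounds are needed only on successful runs. The repeated clauses are never written out: a request for an index beyond the last clause of $\varphi$ is answered from that last clause. Hence $k$ may be arbitrarily large compared with $n$.

To choose among three literals, the machine draws two fair bits and retries on the fourth outcome. It rejects if $T+2$ attempts in a row fail. Over at most $T$ requests, this happens with probability at most $T4^{-T-2}<1/6$. Satisfiable formulas are thus accepted with probability at least $1/2$ and unsatisfiable ones never, which is the definition of $\RP$.

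\end{document}
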